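\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Cancellative sets on products of long chains]{Cancellative and Strongly Cancellative Sets on Products of Long Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
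Let $D_l^k$ be the product of $k$ chains with $l$ elements each. Huang and Bidkhori placed the maximum size of a strongly cancellative set on $D_l^k$ between $l^{\lfloor k/2\rfloor}$ and about $(2l)^{k/2}$. We prove that every cancellative set on $D_l^k$, strongly cancellative or not, has at most $((1+o(1))l)^{k/2}$ points as $l\to\infty$, uniformly in $k$. When $k\geq 4$ is even and $l$ is large in terms of $k$, we prove that the largest strongly cancellative set has exactly $l^{k/2}$ points and is unique up to permuting the coordinates.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A subset of a lattice is cancellative if $a\wedge b\neq a\wedge c$ whenever $a,b,c$ are distinct members of it. It is strongly cancellative if the same holds for joins as well. On the Boolean lattice $B_n$ both notions are well understood. The upper bound of Frankl and F\"uredi \cite{FF} and the construction of Tolhuizen \cite{T} show that the largest cancellative set has $(3/2+o(1))^n$ points. The version for two families was introduced by Holzman and K\"orner \cite{HK} and recently settled by Fang and Huang \cite{FH}; see also Chang \cite{Ch}. Huang and Bidkhori \cite{HB} introduced strongly cancellative sets and showed that on $B_n$ the largest one has $2^{\lfloor n/2\rfloor}$ points.

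Less is known on the product $D_l^k$ of $k$ chains with $l$ elements. For $k=2r$, Huang and Bidkhori observed that the product of antidiagonals
\[
\A_l^k=\{x\in D_l^k : x_i+x_{r+i}=l-1 \text{ for } 1\leq i\leq r\}
\]
is a strongly cancellative set with $l^{k/2}$ points. They showed that it is optimal for $k=2$, and they proved the general upper bound $(2l)^{k/2}+k(l-1)/2+1$. We know of no later improvement of these bounds.

We show that for long chains their construction has the right growth rate. For all $l$ above an absolute constant and for all $k$, every cancellative set $\C$ on $D_l^k$ satisfies
\begin{equation}\label{emain}
|\C|\leq l^{k/2}\exp\bigl(k(\log l)^{-1/61}\bigr).
\end{equation}
Only meets are needed here. Thus the two growth rates, which are $3/2$ and $\sqrt2$ for $l=2$, are both asymptotic to $\sqrt l$ as $l\to\infty$. For even $k\geq4$ and $l\geq l_0(k)$, we also show that $\A_l^k$ is the only largest strongly cancellative set, up to permuting the coordinates. We do not determine the exact growth rate for any fixed $l\geq3$, and our proof gives no explicit value of $l_0(k)$.

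The entropy argument of \cite{HK,HB} pays for recording which of two random points is the smaller one in each coordinate. We avoid this cost by finding two large parts of $\C$ whose order is known in advance in nearly all coordinates. They come from a variational problem. Two independent points of large entropy must each be the smaller one in about half of the coordinates. We turn this balance into a trace inequality, which forces a maximizer to concentrate on short intervals. The passage between weighted counts and entropy is the Brascamp--Lieb duality of Carlen and Cordero-Erausquin \cite{CC}. Perturbing an entropy maximizer to second order is a known method in information theory \cite{GA}, and the covariance bound that it gives here is a form of spectral independence \cite{ALO}.

Section 2 contains the definitions and the basic estimates. In Section 3 we prove a weighted form of \eqref{emain}. In Section 4 we fix an even $k$ and show that every cancellative set with $(1-o(1))l^{k/2}$ points has the limit shape of $\A_l^k$, up to permuting the coordinates. In Section 5 we deduce the exact result for strongly cancellative sets, and we show that $l^{\lfloor k/2\rfloor}$ is not the maximum for $k=3$.

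\section{\textbf{Preliminaries}}

Write $[l]=\{0,\ldots,l-1\}$. The lattice $D_l^k$ is $[l]^k$ with the coordinatewise order $\preceq$, so that $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\begin{definition}
A set $\C\subseteq D_l^k$ is \textit{cancellative} if, for each $a\in\C$, the map $b\mapsto a\wedge b$ is injective on $\C\setminus\{a\}$. It is \textit{strongly cancellative} if each map $b\mapsto a\vee b$ is also injective on $\C\setminus\{a\}$.
\end{definition}

Logarithms are natural, and $L=\log l$. We write $\He$ for entropy, $h$ for the binary entropy function, and $\TV$ for total variation distance. Standard facts about them can be found in \cite{CK}. In Sections 2 and 3, all implied constants are absolute.

Gibbs' inequality says that $\He(Z)\leq\E f(Z)$ whenever $\sum_z e^{-f(z)}\leq1$. We often use it together with
\begin{equation}\label{egeom}
\sum_{n\in\mathbb Z}e^{-\lambda|n|}\leq 3/\lambda\qquad(0<\lambda\leq1).
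\end{equation}

Let $X$ be a random point of $D_l^k$. A \textit{length function} for $X$ is a tuple $f=(f_1,\ldots,f_k)$, where $f_i$ is a real function on the support of $X_i$ with $\sum_y e^{-f_i(y)}\leq1$. In particular $f_i\geq0$. The \textit{natural} length function is $f_i(y)=-\log\Pb(X_i=y)$. Put
\[
F(X)=\He(X)-\frac12\sum_i\He(X_i),\qquad \Delta(X)=\sum_i\bigl(L-\He(X_i)\bigr).
\]
For the natural length function we have
\begin{equation}\label{edelta}
\sum_i\E|f_i(X_i)-L|\leq\Delta(X)+2k,\qquad
\sum_i\max_y\Pb(X_i=y)\leq\frac{\Delta(X)+k}{L}.
\end{equation}
The first bound holds because $\Pb(f_i(X_i)>L+z)\leq e^{-z}$. The second holds because an atom of mass $\alpha$ forces $\He(X_i)\leq\log2+(1-\alpha)L$.

The next lemma is the entropy argument of \cite{HK,HB}, stated for arbitrary distributions.

\begin{lemma}\label{lbasic}
Let $X$ and $Y$ be independent random points of a cancellative set, and let $f$ be a length function for $Y$. Then
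\[
\He(Y)\leq h\bigl(\Pb(X=Y)\bigr)+\sum_i\Bigl(h\bigl(\Pb(Y_i<X_i)\bigr)+\E\bigl[f_i(Y_i)\one_{Y_i<X_i}\bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Z_i=Y_i$ if $Y_i<X_i$, and let $Z_i=*$ otherwise. Given $X$, the vector $Z$ determines $X\wedge Y$, and together with $\one_{X=Y}$ this determines $Y$. Hence
\[
\He(Y)=\He(Y\mid X)\leq h\bigl(\Pb(X=Y)\bigr)+\sum_i\He(Z_i).
\]
With $p=\Pb(Y_i<X_i)$ we have $\He(Z_i)=h(p)+p\,\He(Y_i\mid Y_i<X_i)$. Now apply Gibbs' inequality to the last entropy.
\end{proof}

\begin{lemma}\label{lcrude}
Let $\C$ be a cancellative set on $D_l^k$.
\begin{enumerate}
\item A box $I_1\times\cdots\times I_k$ contains at most $2^{k+1}\prod_i|I_i|^{1/2}$ points of $\C$.
\item If $X$ is a random point of $\C$ with a length function $f$, and $0<\lambda\leq1$, then
\[
\He(X)-\frac12\sum_i\E f_i(X_i)\leq\lambda\sum_i\E|f_i(X_i)-L|+k\log\frac1\lambda+O(k).
\]
\end{enumerate}
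\end{lemma}

\begin{proof}
If $X$ and $Y$ are independent and identically distributed, then $\Pb(Y_i<X_i)\leq1/2$. For (1), apply Lemma \ref{lbasic} to two uniform points of $\C$ in the box, with $f_i=\log|I_i|$.

For (2), put $Z_i=\lfloor f_i(X_i)-L\rfloor$. Apply Lemma \ref{lbasic} to two independent copies of $X$ conditioned on a value of $Z$. Averaging over that value gives
\[
\He(X\mid Z)\leq O(k)+\frac12\sum_i\E(L+Z_i+1)\leq O(k)+\frac12\sum_i\E f_i(X_i).
\]
By \eqref{egeom}, $\He(Z_i)\leq\lambda\E|Z_i|+\log(3/\lambda)$. Adding these bounds proves (2).
\end{proof}

We also need the operator that compares two points of a chain. For a distribution $P$ on a finite set, let $V_P$ be the space of real functions of mean zero in $L^2(P)$. For a function $\varphi$, let $[\varphi]$ denote multiplication by $\varphi$ followed by orthogonal projection onto $V_P$. Let $X$ and $Y$ be independent with distributions $P$ and $Q$ on $[l]$. Their \textit{sign operator} $J\colon V_Q\to V_P$ is defined by
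\[
\langle u,Jv\rangle=\E\bigl[u(X)\sgn(X-Y)v(Y)\bigr].
\]
Its Hilbert--Schmidt norm satisfies $\|J\|_{\HS}\leq1$.

\begin{lemma}\label{lsign}
Put $\delta=\TV(P,Q)+\max_yP(y)$.
\begin{enumerate}
\item For each integer $n\geq1$ there is an operator $J'$ of rank at most $2n+1$ with $\|J-J'\|_{\HS}^2\leq4/n$.
\item We have $\tr([\varphi]JJ^*)=\frac13\E\varphi(X)+O(\delta\max|\varphi|)$. Likewise, on $V_Q$ we have $\tr([\varphi]J^*J)=\frac13\E\varphi(Y)+O(\delta\max|\varphi|)$.
\item If $p=\Pb(X<z)$ and $u(x)=\one_{x<z}-p$, then $\|J^*u\|^2=\frac13p^2(1-p)^2+O(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Using the quantiles of $Q$, split $[l]$ into at most $2n+1$ intervals, each of which is a single point or has $Q$-mass at most $1/n$. In the kernel $\sgn(x-y)$, replace $y$ by a fixed point of its interval. For each $x$, this changes the kernel by at most $2$, on a set of $Q$-mass at most $1/n$.

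(2) Put $\xi(x)=\Pb(X<x)+\frac12\Pb(X=x)$, so that $\E\sgn(X-y)=1-2\xi(y)$. The kernel of $J$ is $\sgn(x-y)$ centered in both variables. Hence $\tr([\varphi]JJ^*)=\E[\varphi(X)w(X)]$, where
\[
w(x)=\operatorname{Var}\bigl(\sgn(x-Y)-1+2\xi(Y)\bigr).
\]
At a cost of $O(\delta)$ we may replace $Y$ by a variable $Y'$ with distribution $P$. Realize $Y'$ as the $W$-quantile of $P$, with $W$ uniform on $[0,1]$. Then $|\xi(Y')-W|\leq\delta$, and $\sgn(x-Y')=\sgn(\xi(x)-W)$ unless $Y'=x$. The variable $\sgn(\xi(x)-W)-1+2W$ is uniform on an interval of length $2$. So $w(x)=\frac13+O(\delta)$ for every $x$. The second statement follows by symmetry, since $\max_yQ(y)\leq\delta$.

(3) Here $\|J^*u\|^2=\operatorname{Var}\psi(Y)$, where $\psi(y)=\E[u(X)\sgn(X-y)]$. With $Y'$ and $W$ as above,
\[
\psi(Y')=\int_0^1(\one_{s<p}-p)\sgn(s-W)\,ds+O(\delta)=-2\bigl(\min(W,p)-pW\bigr)+O(\delta).
\]
The main term is uniform on an interval of length $2p(1-p)$.
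\end{proof}

\section{\textbf{Cancellative Sets on $D_l^k$}}

In this section we prove \eqref{emain}. It is the case $g_i=1$ of the following theorem, whose weights will be used in Section 4. We have not tried to optimize the exponent $1/61$.

\begin{theorem}\label{tmain}
There is an absolute constant $l_0$ such that the following holds for all $l\geq l_0$ and all $k\geq1$. Let $\C$ be a cancellative set on $D_l^k$, and let $g_1,\ldots,g_k\colon[l]\to[0,2]$ satisfy $\sum_yg_i(y)^2\leq l$. Then
\[
\sum_{x\in\C}\prod_{i=1}^kg_i(x_i)\leq l^{k/2}\exp\bigl(k(\log l)^{-1/61}\bigr).
\]
\end{theorem}

Throughout the section $l$ is large, and we set
\begin{gather*}
t=L^{-1/60},\qquad \sigma=\log(1/t),\qquad \eta=t^{12},\qquad \varepsilon=t^{10},\\
K=t^{-7},\qquad m=\lceil\exp(t^{-9})\rceil,\qquad \rho(z)=\frac{z^2}{t(K^2+z^2)}.
\end{gather*}
Then $|\rho'|\leq t^6$ and $|\rho''|\leq2t^{13}$, and $\rho(z)\geq1/(2t)$ for $|z|\geq K$. Split $[l]$ into $m$ intervals, called \textit{blocks}, each with at most $2l/m$ elements. We write $\bar y$ for the block that contains $y$.

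For a random point $X$ with natural length function $f$, and for $c\in\mathbb R^k$, define
\[
\Phi(X,c)=F(X)-\eta\Delta(X)-\sum_i\E\rho\bigl(f_i(X_i)-c_i\bigr)-\varepsilon\sum_i\He(\bar X_i).
\]
The first penalty keeps the entropies of the coordinates large. The second keeps each $f_i(X_i)$ near a constant. The third favors concentration on one block. If $X$ lies in a cancellative set, then \eqref{edelta} and Lemma \ref{lcrude}(2) with $\lambda=\eta/2$ give
\begin{equation}\label{eapriori}
\Phi(X,c)\leq O(\sigma k)-\frac\eta2\Delta(X)-\sum_i\E\rho\bigl(f_i(X_i)-c_i\bigr).
\end{equation}

For a nonempty set $\B$, let $\Phi^*(\B)$ be the maximum of $\Phi(X,c)$ over all $c$ and all random points $X$ of $\B$. This maximum exists. Indeed, putting $\rho(\pm\infty)=1/t$ extends $\Phi$ continuously to the compact set of all distributions on $\B$ and all $c\in[-\infty,\infty]^k$, and any finite $c_i$ is better than an infinite one.

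The main step shows that the small third penalty is enough to force concentration.

\begin{proposition}\label{plocal}
Let $\B$ be a cancellative set on $D_l^k$ with $\Phi^*(\B)\geq-k$. Then there are a random point $X$ of $\B$, a vector $c\in\mathbb R^k$, and blocks $w_1,\ldots,w_k$ such that
\[
\Phi(X,c)\geq\Phi^*(\B)-O(tk)\qquad\text{and}\qquad\sum_i\Pb(\bar X_i\neq w_i)=O(tk).
\]
\end{proposition}

\begin{proof}
Write $\Phi^*=\Phi^*(\B)$. Consider independent random points $X,Y$ of $\B$, with distributions $P,Q$ and marginals $P_i,Q_i$. Put
\[
\omega=\sum_i\E\sgn(X_i-Y_i),\qquad
\Theta_i=2\He\Bigl(\frac{P_i+Q_i}2\Bigr)-\He(P_i)-\He(Q_i).
\]
Pinsker's inequality gives $\Theta_i\geq\TV(P_i,Q_i)^2$. By the same compactness as above, we can choose $P,Q$ and $c,d\in\mathbb R^k$ to maximize
\[
\Psi=\Phi(X,c)+\Phi(Y,d)-\eta\sum_i\Theta_i-\frac\omega\eta.
\]

\smallskip
\textit{Step 1: the marginals of $X$ and $Y$ are close.}
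Two independent copies of a maximizer of $\Phi$ give the value $2\Phi^*$. So $\Psi\geq2\Phi^*$, and
\begin{equation}\label{ecompare}
\bigl(\Phi^*-\Phi(X,c)\bigr)+\bigl(\Phi^*-\Phi(Y,d)\bigr)+\eta\sum_i\Theta_i\leq\frac{|\omega|}\eta.
\end{equation}
All three terms on the left are nonnegative. Since $|\omega|\leq k$, we get $F(X)\geq\Phi(X,c)\geq-2k/\eta$. By \eqref{eapriori}, $\Delta(X)=O(k/\eta^2)$, and therefore $\He(X)\geq kL/2-O(k/\eta^2)$. The same holds for $Y$.

Apply Lemma \ref{lbasic} in both directions with the constant length function $L$. As $1/(\eta^2L)=t^{36}$, each of the sums $\sum_i\Pb(X_i<Y_i)$ and $\sum_i\Pb(Y_i<X_i)$ is at least $k/2-O(t^{36}k)$. Their total is at most $k$, so $|\omega|=O(t^{36}k)$. Returning to \eqref{ecompare}, we find
\[
\Phi(X,c)\geq\Phi^*-O(t^{24}k),\qquad\sum_i\Theta_i=O(t^{12}k).
\]
This proves the first assertion. Put $\delta_i=\TV(P_i,Q_i)+\max_yP_i(y)$. The Cauchy--Schwarz inequality and \eqref{edelta} give
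\begin{equation}\label{eclose}
\sum_i\delta_i=O(t^6k).
\end{equation}

\smallskip
\textit{Step 2: the conditions for a maximum.}
Let $f$ be the natural length function of $X$, and put $\varphi_i=(\rho'-\rho'')(f_i-c_i)$. Differentiating $\Psi$ in $c_i$ gives $\E\rho'(f_i(X_i)-c_i)=0$. Hence
\begin{equation}\label{ephi}
\max|\varphi_i|=O(t^6),\qquad\E\varphi_i(X_i)=O(t^{13}).
\end{equation}
Let $\Pi_i$ be the orthogonal projection of $V_{P_i}$ onto the functions that are constant on blocks. Define
\[
\Gamma_i=-2\eta I+[\varphi_i]+\varepsilon\Pi_i,\qquad M=\bigoplus_i\Bigl(\frac12I+\Gamma_i\Bigr).
\]
Since $\|\Gamma_i\|=O(t^6)$, the operator $M$ is positive definite. Define $S\colon V_P\to\bigoplus_iV_{P_i}$ by $(Su)_i=\E[u(X)\mid X_i]$. The diagonal blocks of $SS^*$ are identity operators. Let $\Gamma_i'$, $N$ and $T$ be the corresponding operators for $(Y,d)$. Let $J_i$ be the sign operator of $P_i$ and $Q_i$, and put $J=\bigoplus_iJ_i$.

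Take $u\in V_P$ and $v\in V_Q$. Replace $P,Q$ by $(1+zu)P$ and $(1+zv)Q$ for small real $z$, keeping $c$ and $d$ fixed. The marginal $P_i$ becomes $(1+zu_i)P_i$, where $u_i=(Su)_i$. At $z=0$, the second derivatives of $\He(X)$, $\He(X_i)$ and $\He(\bar X_i)$ are $-\|u\|^2$, $-\|u_i\|^2$ and $-\|\Pi_iu_i\|^2$. The identity
\[
\frac{d^2}{dp^2}\bigl(p\,\rho(-\log p-c_i)\bigr)=\frac1p\,(\rho''-\rho')(-\log p-c_i)
\]
shows that the second derivative of $\E\rho(f_i(X_i)-c_i)$ is $-\langle u_i,[\varphi_i]u_i\rangle$. That of $\omega$ is $2\langle Su,JTv\rangle$.

The total coefficient of $\He(X_i)$ in $\Psi$ is $-(\frac12-2\eta)$. The terms $-2\eta\He((P_i+Q_i)/2)$ are convex in $z$. As the second derivative of $\Psi$ is at most zero, we conclude that
\[
\langle Su,MSu\rangle+\langle Tv,NTv\rangle-\frac2\eta\langle Su,JTv\rangle\leq\|u\|^2+\|v\|^2.
\]
Taking $v=0$ gives $\|M^{1/2}S\|\leq1$, and taking $u=0$ gives $\|N^{1/2}T\|\leq1$. Dropping the first two terms bounds the third. Thus
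\begin{equation}\label{eops}
SS^*\leq M^{-1},\qquad TT^*\leq N^{-1},\qquad\|S^*JT\|\leq\eta,
\end{equation}
where the first two inequalities are in the positive semidefinite order. In particular $\|S\|,\|T\|=O(1)$.

By Lemma \ref{lsign}(1), $J$ is within Hilbert--Schmidt distance $\sqrt{4k/n}$ of an operator $J'$ of rank at most $(2n+1)k$. Split $V_Q$ into the kernel of $J'T$ and its orthogonal complement, and use \eqref{eops} on the complement. With $n=\lceil1/\eta\rceil$ this gives
\begin{equation}\label{ehs}
\|S^*JT\|_{\HS}^2\leq O(k/n)+(2n+1)k\eta^2=O(\eta k).
\end{equation}

\smallskip
\textit{Step 3: the trace inequality.}
A product of two positive semidefinite operators has nonnegative trace. So \eqref{eops} gives
\begin{align*}
0&\leq\tr\bigl(J^*(M^{-1}-SS^*)J\,(N^{-1}-TT^*)\bigr)\\
&=\tr(J^*M^{-1}JN^{-1})-\tr(J^*M^{-1}J)-\tr(J^*JN^{-1})+\|S^*JT\|_{\HS}^2\\
&=\tr\bigl(J^*(M^{-1}-I)J(N^{-1}-I)\bigr)-\tr(J^*J)+\|S^*JT\|_{\HS}^2.
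\end{align*}
The second line uses that $J,M,N$ are block diagonal and that the diagonal blocks of $SS^*$ and $TT^*$ are identities. The $i$-th block of $M^{-1}-I$ is $I-4\Gamma_i+O(t^{12})$ in operator norm, and similarly for $N$. Since $\|J_i\|_{\HS}\leq1$, it follows from \eqref{ehs} that
\[
\sum_i\bigl(\tr(\Gamma_iJ_iJ_i^*)+\tr(\Gamma_i'J_i^*J_i)\bigr)\leq O(\eta k).
\]
By Lemma \ref{lsign}(2), \eqref{eclose} and \eqref{ephi},
\[
\sum_i\bigl|\tr([\varphi_i]J_iJ_i^*)\bigr|=\sum_iO(t^{13}+t^6\delta_i)=O(\eta k),
\]
and the same holds for $Y$. The terms $-2\eta I$ also contribute $O(\eta k)$, and the projections for $Y$ contribute a nonnegative amount. Dividing by $\varepsilon$, we obtain
\begin{equation}\label{etrace}
\sum_i\tr(\Pi_iJ_iJ_i^*)=O(t^2k).
\end{equation}

Let $w_i$ be the block containing a median of $X_i$, and put $p_i=\Pb(\bar X_i<w_i)\leq\frac12$. The function $u(x)=\one_{\bar x<w_i}-p_i$ lies in the range of $\Pi_i$ and has norm at most $1$. Hence $\|J_i^*u\|^2\leq\tr(\Pi_iJ_iJ_i^*)$. By Lemma \ref{lsign}(3), \eqref{eclose} and \eqref{etrace}, we get $\sum_ip_i^2=O(t^2k)$, so $\sum_ip_i=O(tk)$. The same argument with $\one_{\bar x\leq w_i}$ bounds $\sum_i\Pb(\bar X_i>w_i)$.
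\end{proof}

Next we condition on the few coordinates that behave badly.

\begin{definition}\label{dpiece}
A \textit{piece} of $\B$ consists of a random point $Y$ of $\B$, a length function $f$ for $Y$, blocks $w_1,\ldots,w_k$, and a set $\Ex\subseteq\{1,\ldots,k\}$, such that:
\begin{enumerate}
\item for $i\notin\Ex$, we always have $\bar Y_i=w_i$, and the values of $f_i(Y_i)$ lie in an interval of length $2K$;
\item for $i\in\Ex$, the values of $f_i(Y_i)$ lie in an interval of length $1$;
\item the means $\mu_i=\E f_i(Y_i)$ satisfy $\sum_i|\mu_i-L|\leq t^{-15}k$.
\end{enumerate}
The \textit{value} of the piece is $\He(Y)-\frac12\sum_i\mu_i-2|\Ex|$.
\end{definition}

\begin{proposition}\label{ppiece}
A cancellative set $\B$ on $D_l^k$ with $\Phi^*(\B)\geq-k$ has a piece of value at least $\Phi^*(\B)-O(t\sigma^2k)$.
\end{proposition}

\begin{proof}
Take $X,c,w$ from Proposition \ref{plocal}, and let $f$ be the natural length function of $X$. Since $\Phi(X,c)\geq-2k$, inequality \eqref{eapriori} gives
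\[
\Delta(X)\leq t^{-13}k,\qquad\sum_i\E\rho\bigl(f_i(X_i)-c_i\bigr)=O(\sigma k).
\]
Let $\Ex$ be the random set of those $i$ for which $\bar X_i\neq w_i$ or $|f_i(X_i)-c_i|>K$. Then $\E|\Ex|=O(t\sigma k)$.

Put $Z_i=\lfloor f_i(X_i)-L\rfloor$ for $i\in\Ex$, and $Z_i=*$ otherwise. Apply Gibbs' inequality to $Z_i$, with mass $1-t$ at $*$ and mass $\frac13t^{15}\exp(-t^{14}|n|)$ at each integer $n$. By \eqref{egeom} and \eqref{edelta},
\[
\He(Z)\leq2tk+O(\sigma)\,\E|\Ex|+t^{14}\bigl(\Delta(X)+3k\bigr)=O(t\sigma^2k).
\]

Conditioning on $Z=z$ fixes $\Ex$. The conditioned point, with the restriction of $f$ as its length function, satisfies (1) and (2) of Definition \ref{dpiece}. Let $v(z)$ be its value, and put $A(z)=\sum_i\E[\,|f_i(X_i)-L|\mid Z=z]$. Then
\begin{align*}
\E\bigl[v(Z)-t^{14}A(Z)\bigr]&=F(X)-\He(Z)-2\E|\Ex|-t^{14}\E A(Z)\\
&\geq\Phi^*(\B)-O(t\sigma^2k).
\end{align*}
Choose $z$ for which $v(z)-t^{14}A(z)$ is at least this average, and so at least $-2k$. Lemma \ref{lcrude}(2) with $\lambda=t^{14}/2$ gives $v(z)\leq\frac12t^{14}A(z)+O(\sigma k)$. Hence $A(z)=O(\sigma t^{-14}k)$, and condition (3) holds as well.
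\end{proof}

To finish, we find two pieces that have nearly the same means but lie in different blocks.

\begin{proof}[Proof of Theorem \ref{tmain}]
Put $q_i=g_i^2/l$. For $\B\subseteq\C$ let $W(\B)=\sum_{x\in\B}\prod_iq_i(x_i)^{1/2}$. We may assume $W(\C)\geq1$, and it suffices to prove that $\log W(\C)=O(t\sigma^2k)$.

We first show that
\begin{equation}\label{estart}
\Phi^*(\B)\geq\log W(\B)-O(tk)\qquad\text{whenever }W(\B)>0.
\end{equation}
Let $X$ equal $x\in\B$ with probability $\prod_iq_i(x_i)^{1/2}/W(\B)$. By Gibbs' inequality, the quantity $\Lambda=\sum_i(-\E\log q_i(X_i)-\He(X_i))$ is nonnegative. We have $F(X)=\log W(\B)+\Lambda/2$, and $\Delta(X)\leq\Lambda+k\log4$ because $q_i\leq4/l$. Take $c_i=L$ for all $i$. Since $\rho(z)\leq t^6|z|$, it follows from \eqref{edelta} that
\[
\Phi(X,c)\geq\log W(\B)+\frac\Lambda2-(\eta+t^6)\bigl(\Delta(X)+2k\bigr)-\varepsilon k\log m.
\]
As $\varepsilon\log m=O(t)$, this proves \eqref{estart}.

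For a vector of blocks $w$, let $\mathcal N(w)$ be the set of $x\in\C$ such that $\bar x_i=w_i$ for at least $t^8k$ indices $i$. It is covered by at most $2^k$ boxes, each with at most $l^k(2/m)^{t^8k}$ points. Lemma \ref{lcrude}(1) and the bound $g_i\leq2$ give
\[
W(\mathcal N(w))\leq2^{3k+1}(2/m)^{t^8k/2}\leq e^{-k/(3t)}.
\]

We now choose $\lceil e^{k/(4t)}\rceil$ pieces one after another. After choosing a piece with blocks $w$, we delete $\mathcal N(w)$. Before each choice, the remaining set $\B$ satisfies
\[
W(\B)\geq W(\C)-e^{-k/(12t)}\geq(1-t)W(\C).
\]
By \eqref{estart} and Proposition \ref{ppiece}, it has a piece of value at least $\log W(\C)-O(t\sigma^2k)$, and we choose such a piece.

Label each piece by its set $\Ex$ and by the integer vector $(\lfloor(\mu_i-L)/t\rfloor)_i$. This vector has $\ell^1$-norm at most $2t^{-16}k$. By \eqref{egeom} with $\lambda=t^{16}$, there are only $e^{O(\sigma k)}$ labels. So two pieces have the same label. Call the earlier one $(X,f,w,\Ex)$ and the later one $(Y,f',w',\Ex)$. Their means satisfy $|\mu_i-\mu_i'|\leq t$. Let $\mathcal T$ be the set of $i\notin\Ex$ with $w_i=w_i'$. Since $Y$ avoids $\mathcal N(w)$, we have $|\mathcal T|<t^8k$.

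Take $X$ and $Y$ independent, apply Lemma \ref{lbasic} to each of them, and add the two inequalities. There are three kinds of coordinates.
\begin{enumerate}
\item $i\notin\Ex\cup\mathcal T$. The blocks of $X_i$ and $Y_i$ are fixed and different, so their order is fixed. This coordinate contributes either $\mu_i$ or $\mu_i'$.
\item $i\in\mathcal T$. The events $X_i<Y_i$ and $Y_i<X_i$ are disjoint, so the contribution is at most $\max(\mu_i,\mu_i')+2K+2\log2$.
\item $i\in\Ex$. In the same way, the contribution is at most $\max(\mu_i,\mu_i')+1+2\log2$.
\end{enumerate}
The remaining term $2h(\Pb(X=Y))$ vanishes if $\Ex\cup\mathcal T$ is empty, so it is at most $2|\Ex\cup\mathcal T|\log2$. As $4\log2<3$, we obtain
\[
\He(X)+\He(Y)\leq\frac12\sum_i(\mu_i+\mu_i')+\frac{tk}2+(2K+3)t^8k+4|\Ex|.
\]
Thus the values of the two pieces add up to at most $O(tk)$. Each value is at least $\log W(\C)-O(t\sigma^2k)$, so $\log W(\C)=O(t\sigma^2k)$.
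\end{proof}

Together with the sets $\A_l^k$ of \cite{HB}, the theorem gives the following.

\begin{corollary}
Let $n(l,k)$ be the maximum size of a cancellative set on $D_l^k$. As $l\to\infty$,
\[
\limsup_{k\to\infty}n(l,k)^{1/k}=(1+o(1))\sqrt l,
\]
and $n(l,k)=(1+o(1))l^{k/2}$ for each fixed even $k$. Both statements also hold for strongly cancellative sets.
\end{corollary}

\section{\textbf{Nearly Extremal Cancellative Sets on $D_l^{2r}$}}

From now on $k=2r$ is fixed. We show that a nearly extremal set must split its coordinates into pairs, as $\A_l^k$ does.

\begin{theorem}\label{tshape}
For $l$ in an infinite set of positive integers, let $\C_l$ be a cancellative set on $D_l^{2r}$ with $|\C_l|\geq(1-o(1))l^r$. After the coordinates of each $\C_l$ are suitably permuted, the uniform distribution on $\frac1l\C_l$ converges weakly to the distribution of
\[
(U_1,\ldots,U_r,1-U_1,\ldots,1-U_r),
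\]
where $U_1,\ldots,U_r$ are independent and uniform on $[0,1]$.
\end{theorem}

\begin{proof}
By compactness, it suffices to show that every subsequential limit has this form up to a permutation. Pass to a convergent subsequence, and let $U,U'$ be independent points of $[0,1]^k$ with the limit distribution.

Let $\varphi_1,\ldots,\varphi_k$ be continuous functions on $[0,1]$ with integral zero, and let $z$ be a small real number. Apply Theorem \ref{tmain} with $g_i(y)$ proportional to $1+z\varphi_i(y/l)$ and $\sum_yg_i(y)^2=l$. In the limit,
\[
\E\prod_i\bigl(1+z\varphi_i(U_i)\bigr)\leq\prod_i\bigl(1+z^2\|\varphi_i\|_2^2\bigr)^{1/2}.
\]
The terms of order $z$ show that each $U_i$ is uniform. The terms of order $z^2$, together with $\E(\sum_i\varphi_i(U_i))^2\geq0$, show that
\[
\Bigl|\sum_{i\neq j}\E\varphi_i(U_i)\varphi_j(U_j)\Bigr|\leq\sum_i\|\varphi_i\|_2^2.
\]
So the self-adjoint operator defined by this quadratic form has norm at most $1$. For $i\neq j$ and nonzero integers $n,n'$, put
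\[
c_{ij}(n,n')=\E\exp\bigl(2\pi\sqrt{-1}\,(nU_i+n'U_j)\bigr),
\]
and put $c_{ii}=0$. Up to replacing $n$ by $-n$, these are the entries of that operator in the Fourier basis. Hence each $k\times k$ matrix $A_n=(c_{ij}(n,n))_{i,j}$ has norm at most $1$, and
\begin{equation}\label{erows}
\sum_j\sum_{n'}|c_{ij}(n,n')|^2\leq1\qquad\text{for all }i\text{ and }n.
\end{equation}

For $a\in\C_l$, consider the points $b\in\C_l$ that have $b_i<a_i$ for fewer than $r$ indices. They give at most $2^kl^{r-1}$ values of $a\wedge b$, so there are $o(l^r)$ of them. Thus almost all pairs of points of $\C_l$ have $r$ strict inequalities in each direction. Since $\Pb(U_i=U_i')=0$, this passes to the limit, and $\sum_i\sgn(U_i-U_i')=0$ almost surely. Integrating over $U'$ gives $\sum_iU_i=r$.

For distinct $x,y\in(0,1)$ we have $\sgn(x-y)=2(x-y)+s(x-y)$, where
\[
s(x)=1-2(x-\lfloor x\rfloor)=\sum_{n\neq0}\frac{\exp(2\pi\sqrt{-1}\,nx)}{\pi\sqrt{-1}\,n}
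\]
in $L^2(\mathbb R/\mathbb Z)$. Therefore $\sum_is(U_i-U_i')=0$ almost surely. Expand the second moment of this sum and use \eqref{erows}:
\begin{align*}
k\sum_{n\neq0}\frac1{n^2}&=\sum_{i,j}\sum_{n,n'}\frac{|c_{ij}(n,n')|^2}{nn'}\\
&\leq\sum_{i,j}\sum_{n,n'}\frac{|c_{ij}(n,n')|^2}2\Bigl(\frac1{n^2}+\frac1{n'^2}\Bigr)\leq k\sum_{n\neq0}\frac1{n^2}.
\end{align*}
Equality holds throughout. So $c_{ij}(n,n')=0$ for $n\neq n'$, and every row of $A_n$ is a unit vector. As $\|A_n\|\leq1$, the matrix $A_n$ is unitary.

For $i\neq j$, let $\nu_{ij}=\nu_{ji}$ be the distribution of $U_i+U_j$ modulo $1$, and let $\tilde\nu_{ij}$ be its reflection. By unitarity, the Fourier coefficient of the positive measure
\[
\sum_{j\neq i,i'}\nu_{ij}*\tilde\nu_{i'j}
\]
at each $n\neq0$ is $0$ if $i\neq i'$, and $1$ if $i=i'$. In the first case the measure is a multiple of Lebesgue measure. So for each $j$, at most one of the measures $\nu_{ij}$ has an atom. In the second case the measure has mass $1$ at the origin, which means that $\sum_j\sum_x\nu_{ij}(\{x\})^2=1$.

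It follows that the coordinates split into pairs $\{i,j\}$ for which $\nu_{ij}$ is a point mass. We may take these pairs to be $\{i,r+i\}$. For coordinates in different pairs, \eqref{erows} forces $c_{ij}=0$, so any two such coordinates are independent. For some constants $\kappa_i\in[0,1)$ we now have $U_i+U_{r+i}=\kappa_i+\one_{U_i>\kappa_i}$. These $r$ variables are pairwise independent, and their sum is constant. Hence $\sum_i\kappa_i(1-\kappa_i)=0$, and $U_{r+i}=1-U_i$ for every $i\leq r$.

Finally, let $I_1,\ldots,I_r\subseteq(0,1)$ be open intervals of total length less than $1$. With positive probability, every $U_i$ with $i\leq r$ avoids the closure of $I_i$. So for large $l$ there is an $a\in\C_l$ such that, for each $i$, either $a_i/l$ lies below $I_i$ or $a_{r+i}/l$ lies below $1-I_i$. As $b/l$ ranges over the open box $\prod_iI_i\times\prod_i(1-I_i)$, the meet $a\wedge b$ has a constant coordinate in each pair. This box therefore contains at most $\prod_i(l|I_i|+1)$ points of $\frac1l\C_l$, where $|I_i|$ is the length of $I_i$. In the limit,
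\[
\Pb(U_1\in I_1,\ldots,U_r\in I_r)\leq\prod_i|I_i|.
\]
Thus the distribution of $(U_1,\ldots,U_r)$ is dominated by Lebesgue measure on $[0,1]^r$. Being a probability measure, it equals Lebesgue measure.
\end{proof}

\section{\textbf{Strongly Cancellative Sets on $D_l^k$}}

We begin with a construction which shows that $l^{\lfloor k/2\rfloor}$ need not be the maximum when $k$ is odd.

\begin{proposition}
For odd $l$, there is a strongly cancellative set on $D_l^3$ with $(3l-1)/2$ points.
\end{proposition}

\begin{proof}
Identify the chain with $\{-n,\ldots,n\}$, where $l=2n+1$. Take the points $(x,-x,0)$ for $0\leq x\leq n$, and the points $(0,x,-x)$ and $(-x,0,x)$ for $1\leq x\leq n$. By cyclic symmetry it suffices to consider $a=(y,-y,0)$. Its meets with the three kinds of points are
\[
(\min(x,y),-\max(x,y),0),\qquad(0,-y,-x),\qquad(-x,-y,0),
\]
and its joins are
\[
(\max(x,y),-\min(x,y),0),\qquad(y,x,0),\qquad(y,0,x).
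\]
In each line the signs determine the kind of the point, and the coordinates then determine $x$.
\end{proof}

For even $k$ and long chains, on the other hand, the construction of \cite{HB} cannot be improved.

\begin{theorem}\label{texact}
For every even $k\geq4$ there is an $l_0(k)$ such that, for $l\geq l_0(k)$, every strongly cancellative set $\C$ on $D_l^k$ satisfies $|\C|\leq l^{k/2}$. Equality holds if and only if $\C$ is obtained from $\A_l^k$ by permuting the coordinates.
\end{theorem}

\begin{proof}
Let $k=2r$. Consider any sequence of strongly cancellative sets $\C$ with $|\C|\geq l^r$ and $l\to\infty$, with the coordinates permuted as in Theorem \ref{tshape}. It suffices to show that $\C\subseteq\A_l^k$ for all large $l$ in the sequence.

Fix $\beta>0$, small in terms of $r$, and put $\delta=\beta^3$. Implied constants in this proof depend only on $r$. For $i\leq r$, write $\pi_i(c)=(c_i,c_{r+i})$. Let $\C'$ be the set of $c\in\C$ that have all coordinates at least $\delta l$ and satisfy $|c_i+c_{r+i}-l|\leq\delta l$ for all $i\leq r$. By Theorem \ref{tshape}, $|\C'|\geq(1-O(\delta))l^r$.

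A \textit{transversal} is a set containing one coordinate from each pair $\{i,r+i\}$. A point of $\C'$ is determined by its entries on any transversal. Indeed, Theorem \ref{tshape} gives an $a\in\C$ whose entries off the transversal are all less than $\delta l$. Two points of $\C'$ that agree on the transversal would have the same meet with $a$.

\smallskip
\textit{Step 1: each pair is concentrated on a decreasing sequence.}
Fix $i\leq r$. Give each position $z\in[l]^2$ the weight $|\{c\in\C':\pi_i(c)=z\}|/l^{r-1}$. A \textit{line} is a row or a column of $[l]^2$. By the previous paragraph, every line has weight at most $1$. The total weight is at least $(1-O(\delta))l$. We claim that
\begin{equation}\label{equad}
\begin{gathered}
\text{if $z$ has positive weight, then the positions $z'\succeq z$}\\
\text{on any two lines have total weight at most $1+O(\delta)$.}
\end{gathered}
\end{equation}

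To see this, take $a\in\C'$ with $\pi_i(a)=z$, and consider the points $b\in\C'$ lying over these positions. Counting on transversals, only $O(\delta l^{r-1})$ of them have $|b_j-a_j|\leq2\delta l$ for some $j\leq r$ with $j\neq i$. For each of the others and each such $j$, one coordinate of $\pi_j(b)$ is below that of $\pi_j(a)$ and the other is above. So $\pi_j(a\wedge b)$ takes at most $a_j+a_{r+j}\leq(1+\delta)l$ values, while $\pi_i(a\wedge b)=z$. Cancellativity now gives \eqref{equad}.

Call a row \textit{full} if its weight is at least $1-\beta$. Only $O(\beta^2l)$ rows are not full, so the full rows have total weight at least $(1-O(\beta^2))l$. Hence all but $O(\beta l)$ columns carry weight at least $1-\beta$ on the full rows. In such a column, let $z'$ be the lowest position of positive weight that lies in a full row. Let $z$ be the leftmost position of positive weight in that row. The positions $\succeq z$ carry weight at least $1-\beta$ in the row, and also in the column. By \eqref{equad}, their common position $z'$ has weight at least $1-3\beta$.

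Let $G_i$ be the set of all positions of weight at least $1-3\beta$. We have shown that $|G_i|\geq(1-O(\beta))l$. By \eqref{equad}, no two positions of $G_i$ are comparable. So $G_i$ is a decreasing sequence that misses only $O(\beta l)$ rows and columns. In particular, all but $O(\beta l)$ of its positions $(x,y)$ are followed by $(x+1,y-1)$.

\smallskip
\textit{Step 2: most of these positions separate all of $\C$.}
Call $(x,y)$ a \textit{cut} of the pair $i$ if every $c\in\C$ satisfies
\[
c_i\leq x\iff c_{r+i}\geq y.
\]
Suppose that $b,b'\in\C$ agree outside the pair $i$, with $\pi_i(b)=(x,y)$ and $\pi_i(b')=(x+1,y-1)$. Then $(x,y)$ is a cut. Indeed, $\pi_i(c)\preceq(x,y-1)$ would give $c\wedge b=c\wedge b'$, and $\pi_i(c)\succeq(x+1,y)$ would give $c\vee b=c\vee b'$.

Let $G$ be the set of points $c\in D_l^k$ with $\pi_i(c)\in G_i$ for all $i$. The positions outside $G_i$ have total weight $O(\beta l)$. So $|\C'\cap G|\geq(1-O(\beta))l^r$, and since $|G|\leq l^r$ we get $|G\setminus\C|=O(\beta l^r)$. Suppose that $(x,y)$ and $(x+1,y-1)$ lie in $G_i$ and that $(x,y)$ is not a cut. Then at least $\prod_{j\neq i}|G_j|\geq l^{r-1}/2$ points of $G\setminus\C$ lie over these two positions. This can happen for only $O(\beta l)$ positions.

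Consequently, for each $i$ we can choose a cut $(x_i,y_i)$ with $l/3\leq x_i\leq2l/3$ such that $(x_i-1,y_i+1)$ is also a cut, and there are at least two such choices. Comparing the two adjacent cuts gives
\begin{equation}\label{ecell}
c_i=x_i\iff c_{r+i}=y_i\qquad\text{for all }c\in\C.
\end{equation}

\smallskip
\textit{Step 3: counting.}
For $c\in\C$ and $i\leq r$, define
\[
\bigl(\alpha_i(c),\gamma_i(c)\bigr)=
\begin{cases}
\bigl((0,c_i),\,(0,c_{r+i})\bigr),&c_i\leq x_i,\\
\bigl((1,c_{r+i}),\,(1,c_i)\bigr),&c_i>x_i.
\end{cases}
\]
Since $(x_i,y_i)$ is a cut, $\alpha_i$ has $s_i=x_i+1+y_i$ possible values and $\gamma_i$ has $2l-s_i$.

Both maps $\alpha=(\alpha_i)_i$ and $\gamma=(\gamma_i)_i$ are injective on $\C$. Indeed, two points $b,b'$ with the same image lie on the same side of every cut. Theorem \ref{tshape} gives an $a\in\C$ on the opposite side of every cut. If $\alpha(b)=\alpha(b')$ then $a\wedge b=a\wedge b'$, and if $\gamma(b)=\gamma(b')$ then $a\vee b=a\vee b'$. Therefore
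\[
l^{2r}\leq|\C|^2\leq\prod_{i=1}^rs_i(2l-s_i)\leq l^{2r}.
\]
So $|\C|=l^r$, every $s_i$ equals $l$, and $\alpha$ and $\gamma$ are bijections onto the products of their sets of possible values.

Fix $i$, and let $\mathbf F$ be the set of $c\in\C$ with $\pi_j(c)=(x_j,y_j)$ for all $j\neq i$. By \eqref{ecell} and the two bijections, each of $c_i$ and $c_{r+i}$ takes every value in $[l]$ exactly once on $\mathbf F$. Let $a\in\C\setminus\mathbf F$.
\begin{enumerate}
\item If $a_i+a_{r+i}\leq l-2$, then at least $l-a_i-a_{r+i}\geq2$ points $c\in\mathbf F$ have $\pi_i(c)\succeq\pi_i(a)$. They have the same meet with $a$.
\item If $a_i+a_{r+i}\geq l$, then at least $a_i+a_{r+i}-l+2\geq2$ points $c\in\mathbf F$ have $\pi_i(c)\preceq\pi_i(a)$. They have the same join with $a$.
\end{enumerate}
Both cases are impossible, so $a_i+a_{r+i}=l-1$. Since $r\geq2$, we can repeat this step with a different cut in some pair $j\neq i$, which replaces $\mathbf F$ by a disjoint set. Hence $a_i+a_{r+i}=l-1$ for every $a\in\C$ and every $i$, and $\C\subseteq\A_l^k$.
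\end{proof}

\end{document}
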